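# Exponential Separations for Weight Sharing and Locality in Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the sample complexity of convolutional networks (CNNs), locally-connected networks (LCNs) and fully-connected networks (FCNs). The known sample-complexity separations among the three are polynomial in the input dimension $d$. We prove that both gaps can be exponential when the networks have moderate size and are trained for a limited number of epochs at finite precision. On a regression task with Gaussian inputs, a CNN trained by SGD reaches any fixed accuracy with $\widetilde O(d)$ samples, while LCNs stay on a plateau unless they have $e^{\Omega(d)}$ samples. An LCN reaches this plateau with $\widetilde O(d^3)$ samples, while FCNs need $e^{\Omega(d)}$. The lower bounds use neither a hardness assumption nor the statistical query model. For a constant number of epochs, they cover LCNs with nearly $d^2$ parameters and FCNs with nearly $d^3$ parameters. Our main tool is a new memory–sample lower bound for multi-pass learning. For parity learning, it shows that $q$ passes require memory $\Omega(d^2/q^2)$ or $2^{\Omega(d/q)}$ samples, where the previous bound lost a factor doubly exponential in $q$.

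## 1 Introduction

A convolutional layer differs from a fully-connected one in two ways. Each unit reads a small patch (*locality*), and all patches use the same filters (*weight sharing*). LCNs have only the first property, so comparing the three architectures measures the value of each.

Building on [Ng04, LZA21], Wang and Wu [WW23] made this comparison through the symmetries of training. On their task, CNNs need $\widetilde O(\log^2 d)$ samples, LCNs need $\widetilde\Theta(d)$, and FCNs need $\Omega(d^2)$. Their upper bounds concern a regularized empirical risk minimizer. Later work treated image-like data and gradient-based training [LKWSL24, MW26], and again found polynomial gaps.

Symmetry alone cannot give much more. The group used for LCNs in [WW23] has $4^d$ elements. For any bounded target, least squares over its orbit is therefore an equivariant algorithm that needs only $O(d)$ samples at fixed accuracy and noise level. However, that algorithm has free access to the whole training set. SGD carries information from one sample to the next only through its parameters. We show that this restriction, combined with symmetry, changes the size of the gaps.

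### 1.1 Our Results

**Exponential gaps.** We give a family of tasks indexed by a frequency parameter $K\le d$. The table lists the numbers of samples for the instance $\beta=1/2$, $\sigma=1$ of Section 3. The first two columns of bounds measure weight sharing, and the last two measure locality.

| | CNN, risk $\frac1{16}$ | LCN, risk $\frac1{16}$ | LCN, risk $\frac14$ | FCN, risk $\frac14$ |
|---|---|---|---|---|
| $K$ a large constant | $O(1)$ | $\Omega(d)$ | $O(d)$ | $\Omega(d^2)$ |
| $K=\log^2 d$ | $\widetilde O(\log^2 d)$ | $d^{\Omega(\log d)}$ | $\widetilde O(d)$ | $d^{\Omega(\log d)}$ |
| $K=d$ | $\widetilde O(d)$ | $e^{\Omega(d)}$ | $\widetilde O(d^3)$ | $e^{\Omega(d)}$ |

- All upper bounds are attained by one epoch of layerwise SGD from a random initialization.
- The lower bounds in the first row hold for every equivariant algorithm, as in [WW23].
- The other lower bounds hold, in particular, for LCNs with $O(d)$ parameters and FCNs with $O(d^2)$ parameters, trained for $O(1)$ epochs with $O(\log d)$ bits of precision. Networks of these sizes represent the target exactly.
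- For $K=d$, the number of epochs $q$ may grow to order $\sqrt d/\log d$. The lower bounds are then $e^{\Omega(d/q)}$ for LCNs and $e^{\Omega(d)}$ for FCNs.

**Scope.** The superpolynomial bounds require the samples to be visited in the same order in every epoch. For reshuffling, for sampling with replacement, and for networks of unlimited size, we prove only the polynomial bounds. Our task differs from that of [WW23], and the networks in our upper bounds have fixed pooling and activations chosen for it.

**Technical contribution.** Theorem 3.2 is a memory–sample lower bound for $q$-pass learning whose loss is polynomial in $q$. The closest earlier result [LTWY23] loses a factor $100^{3^q}$. Even for two passes, its memory bound is too small to cover an FCN with $d^2$ parameters. Our theorem also allows real-valued samples.

**Related work.** Appendix A discusses earlier results and the origins of the ideas we use.

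### 1.2 Notations

The letters $c,C$ denote positive absolute constants, which may change between occurrences. Logarithms are natural, and $\widetilde O(f)$ hides powers of $\log f$. We write $[m]=\{1,\dots,m\}$. For a function of the input, $\|\cdot\|$ is the $L^2(P)$ norm, where $P=\mathcal N(0,I_{4d})$. The Frobenius norm is $\|\cdot\|_F$. All spaces are standard Borel, and all maps and relations are measurable.

## 2 Preliminaries

Let $d$ be even. The training set $S_n=\{(\mathbf x_i,y_i)\}_{i=1}^n$ consists of i.i.d. samples with $\mathbf x_i\sim P$ and $y_i=h^*(\mathbf x_i)+\xi_i$, where $\xi_i\sim\mathcal N(0,\sigma^2)$ is independent noise. A possibly randomized algorithm $\mathbb A$ returns a model $h_{\mathbb A(S_n)}$. Its risk and sample complexity are
$$
\mathcal R_n(\mathbb A)=\mathbb E\|h_{\mathbb A(S_n)}-h^*\|^2,\qquad \mathcal C(\mathbb A,\epsilon)=\min\{n:\mathcal R_n(\mathbb A)\le\epsilon\}.
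$$

### 2.1 Network Architectures

Filters have size and stride two. The patches are $\mathbf x_{(i)}=(x_{2i-1},x_{2i})$ for $i\in[2d]$.

**Networks in the lower bounds.** In an LCN, each first-layer unit reads one patch with its own weights. In an FCN, it reads the whole input. The activations and the later layers are arbitrary, so the deep networks of [WW23] are included.

**Networks in the upper bounds.** Split the patches into three regions,
$$I_1=\{1,\dots,d/2\},\qquad I_2=\{d/2+1,\dots,d\},\qquad I_3=\{d+1,\dots,2d\}.$$
We use one channel with unit filters $\mathbf w_i=(\cos\psi_i,\sin\psi_i)$, the activation $z\mapsto z^2-1$, and pooling over each region:
$$
F_j(\mathbf x)=\frac1{\sqrt d}\sum_{i\in I_j}\big((\mathbf w_i^\top\mathbf x_{(i)})^2-1\big),\qquad
h_{\psi,\mathbf a}=F_1+F_2+a_1\sin(\sqrt KF_1)+a_2\sin(\sqrt KF_3). \tag{1}
$$
The trainable parameters are the angles $\psi$ and the output weights $\mathbf a\in[-1,1]^2$. The LCN has $2d$ separate angles, and the CNN has one shared angle.

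## 3 Separating Weight Sharing and Locality

From now on $C\le K\le d$, with $C$ sufficiently large.

**Separation Task.** Let $\beta\in[0,1]$ and $F_j^*(\mathbf x)=d^{-1/2}\sum_{i\in I_j}(x_{2i-1}^2-1)$. The target is
$$
h^*=F_1^*+F_2^*+\sin(\sqrt KF_1^*)+\beta\sin(\sqrt KF_3^*). \tag{2}
$$

Each term has norm $O(1)$. The quadratic part $F_1^*+F_2^*$ acts as a guide: it reveals the correct filter on $I_1\cup I_2$. A CNN then has the correct filter everywhere. An LCN learns nothing about its filters on $I_3$ from the guide, and so misses the last term. An FCN also misses the first sine, because the guide is invariant under rotations that mix the odd coordinates of $I_1$ and $I_2$.

For the upper bounds we train (1) on the square loss by **layerwise SGD**, with a fresh sample at every step:

1. Draw the angles independently and uniformly, and set $\mathbf a=0$.
2. Take $n_1$ SGD steps on the angles.
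3. Take projected SGD steps on $\mathbf a$, stopping after a uniformly random number of steps in $\{0,\dots,n_2-1\}$.

Each parameter may be rounded within its range, with error at most $\rho$, when it is initialized or updated.

### 3.1 Learning Algorithms, Group Equivariance, and Memory

Let a group $G$ act on the inputs, and let $\tau(S_n)=\{(\tau\mathbf x_i,y_i)\}_{i=1}^n$. An algorithm is **$G$-equivariant** if $h_{\mathbb A(\tau(S_n))}\circ\tau$ and $h_{\mathbb A(S_n)}$ have the same law for all $S_n$ and all $\tau\in G$.

Let $G_{\rm loc}$ be the group generated by the swaps $x_{2i-1}\leftrightarrow x_{2i}$. With i.i.d. first-layer initialization, SGD and Adam on LCNs are $G_{\rm loc}$-equivariant [WW23, Lemma 5.3]. With i.i.d. centered Gaussian first-layer initialization, SGD on FCNs is $O(4d)$-equivariant [LZA21, Corollary C.2]. In both cases, $\tau$ is compensated by an orthogonal map of the optimizer's state that commutes with the update. For $G_{\rm loc}$ this map permutes coordinates.

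**Definition 3.1.** A **$(q,M)$-algorithm** first draws a seed, independently of the data, which determines its initial state $V_0$. For $t=1,\dots,T$ with $T\le qn$, it draws
$$V_t\sim\kappa_t(\cdot\mid V_{t-1},Z_t),$$
where $Z_t$ is the sample whose index is $t$ modulo $n$. Its output is a function of $V_T$. We require measures $\nu_t$ of total mass at most $e^M$ such that $\kappa_t(\cdot\mid v,z)\le\nu_t$ for all $v,z$. The kernels, the measures and the output map may depend on the seed.

Thus $q$ counts epochs and $M$ measures memory. The computation within a step is unrestricted. There are two main examples. In both, the state is a vector in $\mathbb R^p$ holding the weights and any momentum or minibatch buffers.

- **Rounding.** Each coordinate is rounded to $b$ bits after each step. The counting measure gives $M\le pb$. Rounding commutes with permutations, so it preserves $G_{\rm loc}$-equivariance.
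- **Isotropic round-off.** After each step, the state is projected onto the Euclidean ball of radius $R$, and $\mathcal N(0,\rho^2I_p)$ noise is added. If $g_\rho$ is the $\mathcal N(0,\rho^2)$ density, the transition density is at most $\prod_j\sup_{|u|\le R}g_\rho(v_j-u)$. Integrating gives $M\le p\log(1+R/\rho)$. This operation preserves both kinds of equivariance.

Coordinatewise rounding does not commute with rotations. For FCNs, "$b$ bits of precision" therefore refers to the second model with $R/\rho=2^b$.

Equivariance forces an algorithm to learn a randomly transformed copy of $h^*$. We bound the cost of doing so in a general setting. A secret $s$ is drawn from a probability space $(\mathcal S,\pi)$. Given $s$, the samples $Z_1,\dots,Z_n$ are i.i.d. from $P_s$, which has density $L_s$ with respect to a probability measure $Q$.

**Assumption 1.** There are a symmetric relation $\approx$ on $\mathcal S$, an integer $k\ge3$, and numbers $N>0$, $\gamma\ge0$, $B\ge1$ such that:

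- (a) $\pi\{s':s'\approx s\}\le e^{-N}$ for all $s$;
- (b) $\mathbb E_Q[L_sL_{s'}]\le1+\gamma$ whenever $s\not\approx s'$;
- (c) $\|L_s\|_{L^{2k}(Q)}\le B$ for all $s$.

A **$q$-pass program of width $W$** is a deterministic recursion $V_t=\Phi_t(V_{t-1},Z_t)$ for $t\in[qn]$. Here $V_0$ is fixed, $Z_{t+n}=Z_t$, and each $V_t$ ranges over at most $W$ states.

**Theorem 3.2 (Multi-pass lower bound).** *Suppose that Assumption 1 holds and that*
$$nkB^k\big(\sqrt\gamma+e^{-N/4}\big)\le1. \tag{3}$$
*Then every $q$-pass program of width $W$ and every estimator $\hat s=\hat s(V_{qn})$ satisfy*
$$
\mathbb P(\hat s\approx s)\le e^{-3N/4}+6qn^3B^2\,W^{4q/k}\exp\Big(-\frac N{8q+8}\Big).
$$

**Proof idea.** Place the samples on a circle and cut it into two arcs. Given $s$, the probability of the states observed at the cuts is a product of one factor for each arc. Each factor is a transition probability of a one-pass program that runs all passes side by side. We control the likelihood ratio on one arc using a bound on the complementary arc at an earlier time. This recursion has $O(q)$ levels. Each level adds only $O(qk^{-1}\log W+\log(qnB))$ to the logarithm of the bound. The full proof is in Appendix B.

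**Corollary 3.3 (Parity learning).** *Let $d\ge C$ and $q\le\sqrt d$. Let $s$ be uniform in $\mathbb F_2^d$, and let the samples be $(u,\langle u,s\rangle)$ with $u$ uniform. A $q$-pass algorithm with at most $cd^2/q^2$ bits of memory and at most $2^{cd/q}$ samples outputs $s$ with probability at most $2^{-cd/q}$.*

### 3.2 CNNs vs. LCNs

**Theorem 3.4 (Upper bound of CNNs).** *Let $\epsilon\in(0,1/2)$. For suitable step sizes and stage lengths, and some $\rho\ge1/\mathrm{poly}(K,1+\sigma,1/\epsilon)$, layerwise SGD on the CNN (1) has risk at most $\epsilon$ using*
$$
n\le C(1+\sigma^2)\Big(\frac K\epsilon+\frac1{\epsilon^2}\Big)\log\frac K\epsilon
$$
*samples.*

The bound does not involve $d$. It is proved in Appendix D.

**Theorem 3.5 (Lower bound of LCNs).** *Let $\beta,\sigma>0$, and let $\mathbb A$ be $G_{\rm loc}$-equivariant.*

1. *We have $\mathcal C(\mathbb A,\beta^2/4)\ge cd/\log(1+\sigma^{-2})\ge c\sigma^2d$.*
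2. *Suppose also that $\sigma\ge1/K$ and that $\mathbb A$ is a $(q,M)$-algorithm with*
$$d\le M\le\frac{c\,dK}{q^2\log K}.$$
*Put $K_q=\min(K,d/q)$. Then $\mathcal R_n(\mathbb A)\ge\beta^2(\tfrac12-e^{-cK_q})$ for all $n\le e^{cK_q}$.*

The proof is in Appendix C. The last term of (2) has squared norm close to $\beta^2/2$. So the theorem says that an LCN does essentially no better than omitting this term.

### 3.3 LCNs vs. FCNs

LCNs reach this plateau efficiently. For $\beta=0$ they learn the whole target.

**Theorem 3.6 (Upper bound of LCNs).** *Let $\epsilon\in(0,1/2)$. For suitable step sizes and stage lengths, and some $\rho\ge1/\mathrm{poly}(d,1+\sigma,1/\epsilon)$, layerwise SGD on the LCN (1) has risk at most $\beta^2(\frac12+e^{-cK})+\epsilon$ using*
$$
n\le C(1+\sigma^2)\,\frac{dK^2}{\epsilon^2}\log\frac K\epsilon
$$
*samples.*

**Theorem 3.7 (Lower bound of FCNs).** *Let $\sigma>0$, and let $\mathbb A$ be $O(4d)$-equivariant.*

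1. *We have $\mathcal C(\mathbb A,1/4)\ge cd^2/\log(1+\sigma^{-2})\ge c\sigma^2d^2$.*
2. *Suppose also that $\sigma\ge1/K$ and that $\mathbb A$ is a $(q,M)$-algorithm with*
$$d\le M\le\frac{c\,d^2K}{q^2\log K}.$$
*Then $\mathcal R_n(\mathbb A)\ge\frac12-e^{-cK}$ for all $n\le e^{cK}$.*

These are proved in Appendices D and C, respectively. Take $K=d$ and $q=O(1)$. With $O(\log d)$ bits of precision, Theorem 3.7 covers FCNs of any depth with up to order $d^3/\log^2d$ parameters. For an FCN with $O(d^2)$ polynomially bounded parameters, it still applies when the round-off is as small as $e^{-d^{0.9}}$.

## 4 Conclusion

Weight sharing and locality can each save an exponential number of samples. Without the right architecture, symmetry makes the learner search an orbit of the target, and limited memory makes that search expensive. Two questions remain open here. One is whether the exponential bounds survive reshuffling between epochs. The other is whether the factor $q^2$ in the memory bounds can be reduced to $q$.

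# Appendix

## A Related Works

**Separations through symmetry.** The reduction from equivariant learning to learning an orbit comes from [Ng04, LZA21]. The latter paper proves an $O(1)$ versus $\Omega(d^2)$ gap between CNNs and FCNs, using pooled quadratic features. We take the three-way comparison and the group $G_{\rm loc}$ from [WW23]. For $k$ patches of dimension $m$, [LKWSL24] proves the gaps $\widetilde O(k+m)$ versus $\Omega(km)$ and $\widetilde O(k(k+m))$ versus $\Omega(k^2m)$. In a teacher–student model with independent positions, [MW26] finds that weight sharing speeds up online SGD by a factor equal to the number of positions.

**Hardness of gradient methods.** A computational separation of CNNs from FCNs appears in [MS21]. It rests on the smallness of the population gradient, and it does not separate CNNs from LCNs. The lower bounds of [AB22] combine equivariance with noisy population gradients or with cryptographic assumptions. Periodic targets are a known source of hardness [SVWX17, Sha18], and [BS26] proves lower bounds for standard SGD on two-layer networks with such targets. The view of SGD as a bounded-memory learner appears in [MT17, AS20]. To our knowledge, no earlier work gives unconditional superpolynomial sample gaps for both weight sharing and locality under multi-epoch SGD.

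**Memory–sample tradeoffs.** Raz [Raz16] proved that one-pass parity learning needs quadratic memory or exponentially many samples. This was extended to classes with many nearly orthogonal concepts in [Raz17, GRT18], and to two passes in [GRT19]. For $q$ passes, [LTWY23] proves that parity learning needs memory $d^2/c_q$ or $e^{d/c_q}$ samples, with $c_q=C\cdot100^{3^q}$. For general finite classes, their memory bound has the form $k\min(k,N)/c_q$, in extractor parameters analogous to ours. Theorem 3.2 gives $kN/q^2$. Multi-pass tradeoffs at polynomial sample sizes appear in [DH22, LWZ25].

Our proof borrows three ideas from this literature. Truncating large posterior values and tracking a $k$-th moment are from [Raz17, GRT18]. Running the passes side by side is from [GRT19]. Using earlier passes to control later ones is the role of the transfer lemma in [LTWY23]. We add two ingredients. We take all moments under the reference measure $Q$, which removes the need to stop on atypical samples. We also induct over complementary arcs, which makes the losses additive.

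## B Multi-Pass Learning: Proofs of Section 3.1

Assume the hypotheses of Theorem 3.2, and put $H=N/4$. We also write $P_s$ and $Q$ for the corresponding laws of an i.i.d. sample.

### B.1 Mixtures

For a probability density $f$ with respect to $\pi$, let $L_f=\int f(s)L_s\,\pi(ds)$.

**Lemma B.1.** *We have $\mathbb E_QL_f^k\le B^k$. If $f\le e^{2H}$, then $\mathbb E_QL_f^k\le1+1/n$.*

*Proof.* Minkowski's inequality gives $\|L_f\|_{L^{2k}(Q)}\le B$, which proves the first claim. Now let $f\le e^{N/2}$. Since $\mathbb E_Q[L_sL_{s'}]\le B^2$ for all pairs, Assumption 1 gives
$$
\mathbb E_Q(L_f-1)^2=\iint f(s)f(s')\big(\mathbb E_Q[L_sL_{s'}]-1\big)\,\pi(ds)\pi(ds')\le\gamma+B^2e^{-N/2}.
$$
By convexity, $y^k\le1+ky^{k-1}(y-1)$ for $y\ge0$. Cauchy–Schwarz and (3) then yield
$$\mathbb E_QL_f^k\le1+kB^{k-1}\big(\sqrt\gamma+Be^{-N/4}\big)\le1+1/n.\qquad\square$$

### B.2 A Single Pass

Consider a deterministic finite-state recursion $U_j=\Phi_j(U_{j-1},Z_j)$ with $U_0$ fixed, which reads at most $n$ distinct samples, each once. Its width is unrestricted. Fix thresholds $\Lambda_j\in[1,e^H]$.

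For each $s$ we define decreasing events $E_j(s)$, depending only on $Z_1,\dots,Z_j$. Let $E_0(s)$ be the sure event, and set
$$
\tilde r_j(u,s)=\frac{P_s(U_j=u,\ E_{j-1}(s))}{Q(U_j=u)},\qquad
E_j(s)=E_{j-1}(s)\cap\{\tilde r_j(U_j,s)\le\Lambda_j\}.
$$
If the denominator vanishes, so does the numerator, and we set $\tilde r_j=0$.

**Lemma B.2.** *For all $j\ge1$, $u$ and $s$,*
$$P_s(U_j=u,\ E_j(s))\le\Lambda_j\,Q(U_j=u). \tag{4}$$
*For all $j\ge1$ and $u$,*
$$\int P_s\big(U_j=u,\ E_{j-1}(s)\setminus E_j(s)\big)\,\pi(ds)\le\frac{6nB^2}{\Lambda_j}\,Q(U_j=u)^{1-2/k}. \tag{5}$$

*Proof.* Let $r_j=\tilde r_j\mathbf 1\{\tilde r_j\le\Lambda_j\}$ and $r_0=1$. The left side of (4) equals $r_j(u,s)Q(U_j=u)$, so (4) holds. Since $Z_j$ is independent of the past,
$$
\tilde r_j(U_j,s)=\mathbb E_Q\big[r_{j-1}(U_{j-1},s)L_s(Z_j)\mid U_j\big]. \tag{6}
$$

Fix a set $A\subseteq\mathcal S$ and a number $\alpha\ge\max(\pi(A),e^{-H})$. Put
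$$m_j(u)=\int_Ar_j(u,s)\,\pi(ds),\qquad \tilde m_j(u)=\int_A\tilde r_j(u,s)\,\pi(ds).$$
By (6) and Jensen's inequality,
$$\mathbb E_Q\tilde m_j(U_j)^k\le\mathbb E_QX^k,\qquad X=\int_Ar_{j-1}(U_{j-1},s)L_s(Z_j)\,\pi(ds).$$

Condition on $U_{j-1}=u$. If $m_{j-1}(u)=0$, then $X=0$. Otherwise $X=m_{j-1}(u)L_f(Z_j)$ for a density $f\le e^H/m_{j-1}(u)$. When $m_{j-1}(u)\ge\alpha$, we have $f\le e^{2H}$ and use the second part of Lemma B.1. When $m_{j-1}(u)<\alpha$, we use the first part. Hence
$$
\mathbb E_Q\tilde m_j(U_j)^k\le(1+1/n)\,\mathbb E_Qm_{j-1}(U_{j-1})^k+(B\alpha)^k.
$$
Since $m_j\le\tilde m_j$ and $m_0\le\alpha$, iteration gives
$$\mathbb E_Q\tilde m_j(U_j)^k\le e(n+1)(B\alpha)^k\le6n(B\alpha)^k.$$
Keeping one term of the expectation, we obtain for each $u$ of positive probability
$$
\int_A\tilde r_j(u,s)\,\pi(ds)\le\Gamma\alpha,\qquad\text{where }\Gamma=B\Big(\frac{6n}{Q(U_j=u)}\Big)^{1/k}\ge1. \tag{7}
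$$

Now fix $j$ and $u$, and apply (7) twice. The choice $A=\mathcal S$, $\alpha=1$, together with Markov's inequality, shows that $A^*=\{s:\tilde r_j(u,s)>\Lambda_j\}$ has measure at most $\Gamma/\Lambda_j$. Since $\Gamma/\Lambda_j\ge e^{-H}$, we may next choose $A=A^*$ and $\alpha=\Gamma/\Lambda_j$. This gives
$$\int_{A^*}\tilde r_j(u,s)\,\pi(ds)\le\Gamma^2/\Lambda_j.$$
Multiplying by $Q(U_j=u)$ and using $(6n)^{2/k}\le6n$ proves (5). $\square$

### B.3 Proof of Theorem 3.2

Let $T=qn$. Extend $Z_t$ periodically to all integers, and give the program a single state at each time $t\le0$.

**Step I: Running the passes side by side.** For $t\le T$, define the column
$$\mathbf V_t=(V_t,V_{t-n},V_{t-2n},\dots).$$
It ranges over a product set of size at most $W^q$. All its entries are updated using the same sample, so $\mathbf V_t$ is a function of $\mathbf V_{t-1}$ and $Z_t$.

Call $(a,b)$ *admissible* if $1-n\le a\le b\le\min(a+n,T)$. For such a pair and any column $\mathbf u$ at time $a$, let $U^{\mathbf u}_{a,b}$ be the column obtained by starting from $\mathbf u$ and applying these updates with $Z_{a+1},\dots,Z_b$. Write $\mathbf v^-$ for $\mathbf v$ with its first entry removed, so that $\mathbf V_b^-=\mathbf V_{b-n}$.

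If $(a,b)$ is admissible and $b\ge1$, then $(b-n,a)$ is admissible, and
$$
\{\mathbf V_a=\mathbf u,\ \mathbf V_b=\mathbf v\}=\{U^{\mathbf u}_{a,b}=\mathbf v\}\cap\{U^{\mathbf v^-}_{b-n,a}=\mathbf u\}. \tag{8}
$$
The left side is contained in the right by definition. For the converse, write $\mathbf u=(u_0,u_1,\dots)$ and $\mathbf v=(v_0,v_1,\dots)$. If $V_{b-(j+1)n}=v_{j+1}$, then the second event gives $V_{a-jn}=u_j$, and the first gives $V_{b-jn}=v_j$. The hypothesis holds for large $j$, where there is only one state. Downward induction proves (8).

The two events on the right of (8) involve disjoint sets of samples, because $(b-n,a]$ and $(a,b]$ partition $n$ consecutive integers. They are therefore independent under $Q$ and under each $P_s$.

**Step II: Choosing thresholds.** Let $\Delta=H/(2q+2)=N/(8q+8)$. For admissible pairs, set
$$
\Lambda_{a,b}=\exp\Big(\Delta\Big(2+\frac{a+b}n\Big)\Big)\in[1,e^H].
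$$
Then $\Lambda_{b-n,a}=e^{-\Delta}\Lambda_{a,b}$.

For fixed $a$ and $\mathbf u$, the process $b\mapsto U^{\mathbf u}_{a,b}$ is a recursion of the kind in Section B.2. Let $E^{\mathbf u}_{a,b}(s)$ be its events for the thresholds $\Lambda_{a,b}$. They depend only on $Z_{a+1},\dots,Z_b$. Note that (4) also holds, trivially, when $b=a$.

On the joint space of the secret and the data, let $G_{a,b}$ be the event that $E^{\mathbf u}_{a,b}(s)$ occurs for the true column $\mathbf u=\mathbf V_a$. Let $G$ be the intersection of the $G_{a,b}$ over all admissible pairs.

**Step III: Bounding the first failure.** Suppose that $G$ fails, and choose a failing pair with $a+b$ minimal. Then $b>a$. Also $b\ge1$, because up to time $0$ there is a single state and $\tilde r\le1$. By minimality, $G_{a,b-1}$ and $G_{b-n,a}$ both hold.

For a fixed pair $(a,b)$, by (8) and independence, the event $(G_{a,b-1}\setminus G_{a,b})\cap G_{b-n,a}$ has probability
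$$
\sum_{\mathbf u,\mathbf v}\int P_s\big(U^{\mathbf u}_{a,b}=\mathbf v,\ E^{\mathbf u}_{a,b-1}(s)\setminus E^{\mathbf u}_{a,b}(s)\big)\;P_s\big(U^{\mathbf v^-}_{b-n,a}=\mathbf u,\ E^{\mathbf v^-}_{b-n,a}(s)\big)\,\pi(ds).
$$
Bound the second factor by (4), uniformly in $s$, and then integrate the first using (5). The result is at most
$$
\begin{aligned}
&6nB^2e^{-\Delta}\sum_{\mathbf u,\mathbf v}Q(U^{\mathbf u}_{a,b}=\mathbf v)^{1-2/k}\,Q(U^{\mathbf v^-}_{b-n,a}=\mathbf u)\\
&\qquad\le6nB^2e^{-\Delta}\sum_{\mathbf u,\mathbf v}Q(\mathbf V_a=\mathbf u,\mathbf V_b=\mathbf v)^{1-2/k}
\ \le\ 6nB^2e^{-\Delta}W^{4q/k}.
\end{aligned}
$$
The first inequality uses (8) under $Q$, and $x\le x^{1-2/k}$ on $[0,1]$. The second is Hölder's inequality for a probability vector with at most $W^{2q}$ entries.

There are $qn^2$ admissible pairs with $b>a$ and $b\ge1$. Hence
$$\mathbb P(G^c)\le6qn^3B^2W^{4q/k}e^{-\Delta}.$$

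**Step IV: The output.** For $(a,b)=(T-n,T)$ and $\mathbf u=\mathbf v^-$, identity (8) reads $\{\mathbf V_T=\mathbf v\}=\{U^{\mathbf v^-}_{T-n,T}=\mathbf v\}$. Thus (4) gives $P_s(\mathbf V_T=\mathbf v,\ G)\le e^HQ(\mathbf V_T=\mathbf v)$ for every $s$. Therefore
$$
\mathbb P(\hat s\approx s,\ G)\le e^H\sum_{\mathbf v}Q(\mathbf V_T=\mathbf v)\,\pi\{s:s\approx\hat s(v_0)\}\le e^{H-N}=e^{-3N/4}.
$$
Adding $\mathbb P(G^c)$ completes the proof. $\square$

### B.4 Proof of Corollary 3.3

By averaging, we may fix the algorithm's random coins. Let $Q$ be uniform on $\mathbb F_2^{d+1}$, so that $L_s(u,y)=2\cdot\mathbf 1\{y=\langle u,s\rangle\}$. Let $\approx$ be equality. Assumption 1 holds with $N=d\log2$, $\gamma=0$, $B=2$ and $k=\lfloor d/16\rfloor$. Condition (3) holds for $n\le2^{d/8}$. The success probability is thus at most
$$2^{-3d/4}+24qn^3W^{4q/k}2^{-d/(16q)}.$$
Under the hypotheses, $n^3W^{4q/k}\le2^{O(cd/q)}$. Since $d/q\ge\sqrt d$, the claim follows for small $c$ and large $d$. $\square$

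### B.5 Reduction to Finitely Many States

The next lemma uses rejection sampling with shared randomness, a standard device in communication complexity (see, e.g., [HJMR07]).

**Lemma B.3.** *Let $M\ge1$, and let $\hat s$ be a randomized function of the output of a $(q,M)$-algorithm. Then the bound of Theorem 3.2 holds with $W=e^{3M}$ and an additional term $qn\exp(-e^M)$.*

*Proof.* Fix the seed, and scale each $\nu_t$ up to mass exactly $e^M$. For each $t$ and each $j\le\lceil e^{2M}\rceil$, draw $Y_{t,j}\sim e^{-M}\nu_t$ and a uniform variable $\omega_{t,j}\in[0,1]$, all independently.

Given the current state $v$ and sample $z$, select the first $j$ such that
$$\omega_{t,j}\le\frac{d\kappa_t(\cdot\mid v,z)}{d\nu_t}(Y_{t,j}),$$
and move to $Y_{t,j}$. If there is no such index, select $j=1$. Each index is accepted with probability $e^{-M}$, and an accepted proposal has law $\kappa_t(\cdot\mid v,z)$. A step has no acceptance with probability at most $\exp(-e^M)$. For every dataset, the simulation is therefore within $qn\exp(-e^M)$ of the algorithm in total variation.

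Now fix all the $Y_{t,j}$, all the $\omega_{t,j}$, and the coins of $\hat s$. The simulation becomes a deterministic program whose state is the selected index. Its width is at most $\lceil e^{2M}\rceil\le e^{3M}$. Pad it with idle steps if $T<qn$, apply Theorem 3.2, and average. $\square$

## C Lower Bounds: Proofs of Theorems 3.5 and 3.7

### C.1 Two Orbits

Let $\lambda=\sqrt{K/d}\le1$. We treat both theorems together.

- **LCNs.** Let $s$ be uniform in $\{0,1\}^{I_3}$, and let $\tau_s$ swap the coordinates of patch $i$ when $s_i=1$. Put $\mathbf z=(x_{2d+1},\dots,x_{4d})$. Let $\Pi_s$ be the coordinate projection that keeps $x_{2i-1+s_i}$ for each $i\in I_3$. Set $D=2d$, $N_G=d$ and $\beta_0=\beta$.
- **FCNs.** Let $s$ be Haar distributed in $SO(d)$. Let $\tau_s$ apply $s$ to $\mathbf z=(x_1,x_3,\dots,x_{2d-1})$ and fix the other coordinates. Put $\Pi_s=s^\top\Pi s$, where $\Pi$ projects onto the first $d/2$ coordinates. Set $D=d$, $N_G=d^2$ and $\beta_0=1$.

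In the first case, $\tau_s$ preserves $F_1^*$ and $F_2^*$. In the second, it preserves $F_1^*+F_2^*$ and $F_3^*$. In both cases, therefore,
$$
h^*\circ\tau_s=h_0+\beta_0\sin\phi_s,\qquad\phi_s(\mathbf x)=\lambda\big(\mathbf z^\top\Pi_s\mathbf z-D/2\big), \tag{9}
$$
where $h_0$ does not depend on $s$, and $\Pi_s$ is an orthogonal projection of rank $D/2$ in $\mathbb R^D$. Define $s\approx s'$ to mean $\operatorname{tr}(\Pi_s\Pi_{s'})>3D/8$.

### C.2 Verifying Assumption 1

**Lemma C.1.** *Assumption 1(a) holds with $N=c_0N_G$, for an absolute constant $c_0>0$.*

*Proof.* Fix $s'$. For LCNs, the trace is binomial with parameters $(d,1/2)$. By Hoeffding's inequality, it exceeds $3d/4$ with probability at most $e^{-d/8}$.

For FCNs, the trace equals $g(s)^2$, where $g(s)=\|\Pi s\Pi_{s'}\|_F$ is 1-Lipschitz in the Frobenius norm. Since $\mathbb E\Pi_s=I/2$, we have $\mathbb Eg\le\sqrt d/2$. Any 1-Lipschitz function on $SO(d)$ satisfies $\mathbb P(g\ge\mathbb Eg+t)\le2e^{-cdt^2}$ [Ver18, Theorem 5.2.7]. Take $t=\sqrt d/10$, and note that $\sqrt{3/8}>0.6$. $\square$

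**Lemma C.2.** *Let $\gamma=e^{-K/64}$. If $s\not\approx s'$, then $(\phi_s,\phi_{s'})$ modulo $2\pi$ has a density with values in $[1-\gamma,1+\gamma]$, relative to the uniform law on the torus.*

*Proof.* Let $(j,j')\in\mathbb Z^2\setminus\{0\}$ and $J=\max(|j|,|j'|)$. The eigenvalues $\mu_l$ of $j\Pi_s+j'\Pi_{s'}$ satisfy $|\mu_l|\le2J$ and
$$
\sum_l\mu_l^2=(j^2+j'^2)\frac D2+2jj'\operatorname{tr}(\Pi_s\Pi_{s'})\ge(j^2+j'^2)\frac D8\ge\frac{J^2d}8.
$$
The numbers $t_l=\lambda^2\mu_l^2/(4J^2)$ thus lie in $[0,1]$ and sum to at least $K/32$. Use the characteristic function of a chi-square variable, together with $1+tu\ge(1+u)^t$ for $t\in[0,1]$ and $u\ge0$. This gives
$$
\big|\mathbb Ee^{\mathrm i(j\phi_s+j'\phi_{s'})}\big|=\prod_l(1+16J^2t_l)^{-1/4}\le(1+16J^2)^{-K/128}.
$$
There are $8J$ pairs for each $J$. For $K\ge512$, the absolute values of the nonconstant Fourier coefficients therefore sum to at most
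$$8\cdot16^{-K/128}\sum_{J\ge1}J^{1-K/64}\le e^{-K/64}.$$
Fourier inversion proves the claim. $\square$

For data generated from (9), replace $y$ by $(y-h_0(\mathbf x))/\beta_0$. This invertible change does not depend on $s$ and costs no memory. The new label is $\sin\phi_s(\mathbf x)$ plus Gaussian noise of standard deviation $\sigma_0=\sigma/\beta_0\ge\sigma$. Let $p$ be the density of this noise, and put
$$\bar p(y)=\frac1{2\pi}\int_0^{2\pi}p(y-\sin\phi)\,d\phi.$$
Under $Q$, let $\mathbf x\sim P$ and $y\sim\bar p$ be independent. Then $L_s(\mathbf x,y)=p(y-\sin\phi_s(\mathbf x))/\bar p(y)$.

**Lemma C.3.** *Assumption 1(b) holds with $\gamma=e^{-K/64}$. If $\sigma\ge1/K$ and $k\le K$, then Assumption 1(c) holds with $B=K^3$.*

*Proof.* We have $\mathbb E_Q[L_sL_{s'}]=\mathbb E\Psi(\phi_s,\phi_{s'})$, where
$$\Psi(\phi,\phi')=\int\frac{p(y-\sin\phi)\,p(y-\sin\phi')}{\bar p(y)}\,dy.$$
This function is nonnegative, and its average over the torus is $\int\bar p=1$. Lemma C.2 gives (b).

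For (c), put $r=\min\{1,\sigma_0^2/(1+|y|)\}$. If $|\phi'-\phi|\le r$, then
$$|(y-\sin\phi')^2-(y-\sin\phi)^2|\le2r(1+|y|)\le2\sigma_0^2.$$
Hence $\bar p(y)\ge\frac r{e\pi}\,p(y-\sin\phi)$ for every $\phi$, and so
$$L_s\le e\pi\big(1+(1+|y|)/\sigma_0^2\big).$$
Also $\|y\|_{L^{2k}(Q)}\le1+\sigma_0\sqrt{2k}$. It follows that
$$\|L_s\|_{L^{2k}(Q)}\le e\pi\big(1+2K^2+K\sqrt{2k}\big)\le K^3.\qquad\square$$

### C.3 From Identification to Risk

**Lemma C.4.** *Let $\mathbb A$ be equivariant under all the $\tau_s$. Draw $s\sim\pi$, and run $\mathbb A$ on $n$ samples with target $h^*\circ\tau_s$. Suppose that every randomized function $\hat s$ of its output satisfies $\mathbb P(\hat s\approx s)\le\delta$. Then, on the original task,*
$$\mathcal R_n(\mathbb A)\ge\tfrac12\beta_0^2(1-\gamma)(1-\delta).$$

*Proof.* If $S_n$ has target $h^*\circ\tau_s$, then $\tau_s(S_n)$ has target $h^*$ and the same input law. By equivariance and the invariance of $P$, the risk on $h^*\circ\tau_s$ equals $\mathcal R_n(\mathbb A)$ for every $s$.

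Let $O$ be the output. Draw $s'$ from the conditional law of $s$ given $O$, conditionally independently of $s$. The conditional mean minimizes squared error, so
$$
\mathcal R_n(\mathbb A)\ge\beta_0^2\,\mathbb E\big\|\sin\phi_s-\mathbb E[\sin\phi_s\mid O]\big\|^2=\frac{\beta_0^2}2\,\mathbb E\|\sin\phi_s-\sin\phi_{s'}\|^2.
$$
Since $s'$ is a randomized function of $O$, we have $\mathbb P(s'\approx s)\le\delta$. The average of $(\sin\phi-\sin\phi')^2$ over the torus is $1$. By Lemma C.2, the last squared norm is therefore at least $1-\gamma$ whenever $s\not\approx s'$. $\square$

### C.4 Completing the Proofs

**Part 1 of both theorems.** The inputs are independent of $s$, and $|\sin\phi_s|\le1$. The capacity bound for the Gaussian channel gives
$$I(s;S_n)\le\tfrac n2\log(1+\sigma^{-2}).$$
Under the product of the marginal laws of $s$ and $\hat s$, the event $\hat s\approx s$ has probability at most $e^{-N}$. Applying the data processing inequality to this event yields Fano's bound,
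$$\mathbb P(\hat s\approx s)\le\frac{I(s;S_n)+\log2}{N}.$$
If $n\log(1+\sigma^{-2})\le N/4$, this is at most $1/4$, since $d$ is large. As $\gamma\le1/4$, Lemma C.4 gives $\mathcal R_n(\mathbb A)\ge9\beta_0^2/32>\beta_0^2/4$.

**Part 2 of both theorems.** The memory hypothesis is $d\le M\le cN_GK/(q^2\log K)$. Since $K\le d$, it implies $q\le\sqrt{N_G}$. Hence
$$N_G/q\ge\sqrt{N_G}\ge\sqrt d. \tag{10}$$
Put $E=\min(K,N_G/q)$. For LCNs, $E=K_q$. For FCNs, $E=K$ by (10). Let $n\le e^{cE}$.

Choose $c_1=\min(1/128,c_0/4)$, so that $\sqrt\gamma+e^{-N/4}\le2e^{-c_1K}$. Take
$$k=\Big\lfloor\frac{c_1K}{12\log K}\Big\rfloor.$$
Then $3\le k\le K$ and $B^k=K^{3k}\le e^{c_1K/4}$. If $c\le c_1/4$, the left side of (3) is at most $2Ke^{-c_1K/2}\le1$. By Lemmas C.1, C.3 and B.3, the hypothesis of Lemma C.4 holds with
$$
\delta=e^{-3N/4}+qn\,e^{-e^M}+6qn^3K^6\exp\Big(\frac{12qM}k-\frac{c_0N_G}{16q}\Big).
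$$

Both $3\log n$ and $12qM/k$ are at most an absolute multiple of $cN_G/q$. Choose $c$ so small that their sum is at most $c_0N_G/(32q)$. By (10), the factor $6qK^6\le6d^7$ is at most $e^{c_0N_G/(64q)}$ for large $d$. The middle term of $\delta$ is at most $de^de^{-e^d}$. Hence $\delta\le e^{-c'N_G/q}$ for an absolute constant $c'>0$. After decreasing $c$ if necessary, Lemma C.4 gives
$$
\mathcal R_n(\mathbb A)\ge\frac{\beta_0^2}2\big(1-e^{-K/64}-e^{-c'N_G/q}\big)\ge\beta_0^2\Big(\frac12-e^{-cE}\Big).\qquad\square
$$

## D Upper Bounds: Proofs of Theorems 3.4 and 3.6

We use a drift analysis of online SGD on the sphere, in the spirit of [BGJ21]. Put $v=1+\sigma^2$. Let $m=1$ for the CNN and $m=d$ for the LCN. For a small $\zeta>0$, chosen below, the first stage uses
$$
\text{step size }\eta=\frac\zeta v,\qquad\bar\eta=\frac\eta m,\qquad n_1=\Big\lceil\frac{\log(1/\zeta)}{\bar\eta}\Big\rceil,\qquad\rho=\bar\eta\zeta.
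$$

### D.1 Learning the Filters

Let $\psi_t$ denote, after $t$ steps, either the angle of the CNN or a fixed LCN angle with index $i\le d$. Let $\delta_t=\psi_{t+1}-\psi_t$, including the rounding error, and let $\mathbb E_t$ be expectation given the past.

**Lemma D.1.** *There is a number $\mu\ge2\bar\eta$ such that, throughout the first stage,*
$$|\mathbb E_t\delta_t+\mu\sin\psi_t\cos\psi_t|\le\bar\eta\zeta,\qquad\mathbb E_t\delta_t^4\le C(\bar\eta\zeta)^2.$$

*Proof.* In this stage the model is $g=F_1+F_2$. With $\mathbf w_i^\perp=(-\sin\psi_i,\cos\psi_i)$, its derivative in the angle of patch $i\le d$ is
$$D_i=2d^{-1/2}(\mathbf w_i^\top\mathbf x_{(i)})\big((\mathbf w_i^{\perp})^\top\mathbf x_{(i)}\big).$$
Before rounding, the increment is $\eta(y-g)D_i$ for the LCN and $\eta(y-g)\sum_{i\le d}D_i$ for the CNN.

The centered variable $(\mathbf w_i^{\perp})^\top\mathbf x_{(i)}$ is independent of $(g,\mathbf w_i^\top\mathbf x_{(i)})$, so $\mathbb E[gD_i]=0$. The label does not involve $x_{2i}$. Averaging over that coordinate gives
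$$
\mathbb E[yD_i]=-\frac{2b_i}d\sin\psi_i\cos\psi_i,\qquad b_i=\sqrt d\;\mathbb E\big[h^*(\mathbf x)(x_{2i-1}^2-1)\big].
$$
For $i\in I_2$, we have $b_i=2$. For $i\in I_1$, use the identities
$$\mathbb Ee^{\mathrm i\lambda X^2}=(1-2\mathrm i\lambda)^{-1/2},\qquad\mathbb E\big[(X^2-1)e^{\mathrm i\lambda X^2}\big]=2\mathrm i\lambda(1-2\mathrm i\lambda)^{-3/2},$$
where $X$ is standard normal and $\lambda=\sqrt{K/d}$. They give
$$|b_i-2|\le2\sqrt K(1+4\lambda^2)^{-d/8}\le2\sqrt K\,5^{-K/8}\le1.$$
Thus $b_i\ge1$ for all $i\le d$, which proves the first claim.

The $L^8$ norm of a quadratic polynomial in Gaussian variables is at most $C$ times its $L^2$ norm. Hence $y-g$, $D_i$ and $\sum_{i\le d}D_i$ have $L^8$ norms at most $C\sqrt v$, $C/\sqrt d$ and $C$, respectively, uniformly in the angles. By Hölder's inequality,
$$(\mathbb E_t\delta_t^4)^{1/4}\le C\eta\sqrt{v/m}+\rho\le C\sqrt{\bar\eta\zeta}.\qquad\square$$

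**Lemma D.2.** *If $\zeta\le c$, there is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le C\sqrt\zeta$ and $\mathbb E[\mathbf 1_{\mathcal E}\sin^2\psi_{n_1}]\le C\zeta$.*

*Proof.* Let $V(\psi)=\min(\tan^2\psi,R)$, where $R\in[1,1/\zeta]$ is chosen below. If $V(\psi)<R$, then for every real $\delta$,
$$
V(\psi+\delta)\le V(\psi)+2\delta\tan\psi\sec^2\psi+(48\delta^2+16R\delta^4)\sec^4\psi. \tag{11}
$$
For $|\delta|\le|\cos\psi|/2$, this follows from Taylor's theorem and $(\tan^2)''\le6\sec^4$. For larger $|\delta|$, the quartic term is at least $R$, and the quadratic term dominates the absolute value of the linear term.

Write $V_t=V(\psi_t)$. On $\{V_t<R\}$ we have $\sec^2\psi_t=1+V_t$. There, (11) and Lemma D.1 give
$$\mathbb E_tV_{t+1}\le(1-4\bar\eta)V_t+C_1\bar\eta\zeta(1+V_t)^2,$$
with an absolute constant $C_1\ge1$ that does not depend on $R$. Choose $R=1/(C_1\zeta)$. Since $(1+V_t)^2\le2+2RV_t$,
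$$
\mathbb E_tV_{t+1}\le(1-2\bar\eta)V_t+2C_1\bar\eta\zeta\qquad\text{on }\{V_t<R\}. \tag{12}
$$

Let $r$ be the distance from the unrounded initial angle to $\pi/2+\pi\mathbb Z$. It is uniform on $[0,\pi/2]$. As $\rho\le R^{-1/2}$, we have $V_0\le4/r^2$ when $r\ge2R^{-1/2}$. Integrating, and using $V_0\le R$ elsewhere, gives $\mathbb EV_0\le C\sqrt R$.

Let $t_*$ be the first time at which $V_t=R$, and put $\mathcal E=\{t_*>n_1\}$. Applying (12) to the stopped process gives
$$R\,\mathbb P(\mathcal E^c)\le C\sqrt R+2C_1\bar\eta\zeta n_1,$$
so $\mathbb P(\mathcal E^c)\le C\sqrt\zeta$. Iterating (12) on the events $\{t_*>t\}$ gives
$$\mathbb E[\mathbf 1_{\mathcal E}V_{n_1}]\le(1-2\bar\eta)^{n_1}R+C_1\zeta\le\zeta^2R+C_1\zeta\le C\zeta.$$
Finally, $\sin^2\psi\le V(\psi)$. $\square$

### D.2 Learning the Output Weights

Fix the angles produced by the first stage, and let $\mathcal L(\mathbf a)=\|h_{\psi,\mathbf a}-h^*\|^2$.

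**Lemma D.3.** *For a suitable step size $\eta'=c\epsilon/v$, with $n_2=\lceil Cv/\epsilon^2\rceil$ and $\rho\le c\epsilon\eta'$, the second stage returns $\mathbf a$ such that $\mathbb E\mathcal L(\mathbf a)\le\mathcal L(\mathbf a^*)+\epsilon/2$ for every $\mathbf a^*\in[-1,1]^2$.*

*Proof.* The function $\mathcal L$ is convex. The stochastic gradient of $\frac12(h_{\psi,\mathbf a}(\mathbf x)-y)^2$ in $\mathbf a$ has mean $\frac12\nabla\mathcal L$ and second moment at most $Cv$. Projection does not increase the distance to $\mathbf a^*$, and rounding increases its square by at most $C\rho$. Hence
$$
\mathbb E_t|\mathbf a_{t+1}-\mathbf a^*|^2\le|\mathbf a_t-\mathbf a^*|^2-\eta'\big(\mathcal L(\mathbf a_t)-\mathcal L(\mathbf a^*)\big)+C\eta'^2v+C\rho.
$$
Summing over $t<n_2$ bounds the expected excess risk of a uniformly random iterate by
$$\frac2{\eta'n_2}+C\eta'v+\frac{C\rho}{\eta'}\le\frac\epsilon2.\qquad\square$$

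### D.3 Completing the Proofs

Let $\mathbf e_1=(1,0)$. The variance formula for Gaussian quadratic forms gives
$$
\|F_j-F_j^*\|^2=\frac2d\sum_{i\in I_j}\|\mathbf w_i\mathbf w_i^\top-\mathbf e_1\mathbf e_1^\top\|_F^2=\frac4d\sum_{i\in I_j}\sin^2\psi_i. \tag{13}
$$

**Proof of Theorem 3.4.** Take $\mathbf a^*=(1,\beta)$. The sine is bounded and 1-Lipschitz, so (13) gives $\mathcal L(\mathbf a^*)\le C\min(1,K\sin^2\psi)$, where $\psi$ is the shared angle. By Lemma D.2,
$$\mathbb E\mathcal L(\mathbf a^*)\le C(\sqrt\zeta+K\zeta).$$
This is at most $\epsilon/2$ for $\zeta=c\min(\epsilon^2,\epsilon/K)$ with $c$ small. The precision $\rho=\zeta^2/v$ then satisfies the hypothesis of Lemma D.3. The final risk is at most $\epsilon$, and $n_1+n_2$ obeys the stated bound. $\square$

**Proof of Theorem 3.6.** Take $\mathbf a^*=(1,0)$, and write
$$h_{\psi,\mathbf a^*}-h^*=f-\beta u,\qquad u=\sin(\sqrt KF_3^*).$$
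For fixed angles, $f$ depends only on the patches in $I_1\cup I_2$, so it is independent of $u$. The chi-square characteristic function gives
$$|\mathbb Eu|\le5^{-K/4},\qquad\|u\|^2\le\tfrac12+\tfrac12\,17^{-K/4}.$$
Therefore
$$
\mathcal L(\mathbf a^*)\le\|f\|^2+2\beta\|f\|\,|\mathbb Eu|+\beta^2\|u\|^2\le2\|f\|^2+\beta^2\big(\tfrac12+e^{-cK}\big).
$$
Lemma D.2 gives $\mathbb E\sin^2\psi_i\le C\sqrt\zeta$ for every $i\le d$. By (13), $\mathbb E\|f\|^2\le CK\sqrt\zeta$. This is at most $\epsilon/4$ for $\zeta=c(\epsilon/K)^2$ with $c$ small. The precision $\rho=\zeta^2/(vd)$ satisfies the hypothesis of Lemma D.3, which gives the claimed risk. Again $n_1+n_2$ obeys the stated bound. $\square$
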